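# Active Learning of Linear Classifiers Beyond Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of $K$-class linear classifiers in $\mathbb R^d$ under log-concave distributions. With two classes, about $d\log(1/\epsilon)$ labels are necessary and sufficient for error $\epsilon$. To our knowledge, no comparable guarantee was known even for three classes. This paper asks: "Does the exponential saving in labels survive with $K$ classes, and at what price in $K$?"

We propose an algorithm that combines two kinds of queries, both defined by the gaps between class scores. For every symmetric isotropic log-concave distribution and all small $\epsilon$, we show that the optimal label complexity is, up to factors polynomial in $K$,
$$\Phi(K,d)+d\log(1/\epsilon),\qquad \Phi(K,d):=\max_{0\le r\le \min\{d,K\}/2}\binom{K-r}{r}.$$
The saving therefore survives. When $d\ge K$, its price is an additive term that is exponential in $K$, with the golden ratio as its base. If no class is rare, this term disappears and the algorithm runs in fully polynomial time.

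## 1 Introduction

An active learner sees unlabeled instances, in a stream or in a pool, and chooses which ones to have labeled. The standard example of its advantage is a homogeneous halfspace under an isotropic log-concave distribution. Passive learning needs order $d/\epsilon$ labels, whereas querying near the current boundary needs only about $d\log(1/\epsilon)$ [3, 5, 9].

The multiclass counterpart of a halfspace is $x\mapsto\arg\max_k\langle w_k,x\rangle$. However, the binary analysis meets two obstacles there. First, the data from two of the $K$ classes need not be log-concave, so a pairwise reduction does not inherit the binary guarantee. Second, a rare class can hide where many other classes meet, and sampling along a boundary will almost never reveal it.

In response, we build on the key idea of Ban et al. [6], who study regret in neural active learning. They keep one model for all $K$ scores and let the score gaps decide where labels go, through a threshold on the top gap and through inverse-gap weights. They also pair an exploitation component with an exploration component aimed at what the first one misses. We carry this design to the label complexity of linear classifiers, which they do not consider. None of their theorems is used.

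**Table 1.** Labels for error $\epsilon$ under symmetric isotropic log-concave distributions.

| Result | Targets | Labels |
|---|---|---|
| Passive learning [8] | all | $\widetilde O(Kd/\epsilon)$ |
| Balcan and Long [5] | $K=2$ | $O((d+\log\log\frac1\epsilon)\log\frac1\epsilon)$ |
| Theorem 5.1 | all | $\mathrm{poly}(K)\,(\Phi(K,d)+d\log\frac d\epsilon)$ |
| Theorem 5.2 | class masses $\ge p_0$ | $\widetilde O(Kd/p_0)+O(K^4d\log\frac{Kd}{p_0\epsilon})$ |
| Theorem 5.3 (small $\epsilon$) | all | $\Omega(\Phi(K,d)+d\log\frac1\epsilon)$ |

*Methodology.* (1) Exploitation queries fall where the gap between a class and its nearest rival is small. They expose the errors on every class that has already been located. (2) Exploration queries rescale each boundary by the inverse of a guessed gap and visit the corners of the resulting polytope. They locate missing classes. (3) Exploration runs at most $K+1$ times, so its cost does not multiply $d\log(1/\epsilon)$.

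*Theoretical analysis.* Our upper bound holds for every target, with no condition on margins, class masses or the distances between weight vectors. Our lower bound holds even for learners that may query any point of $\mathbb R^d$. The two match up to factors polynomial in $K$.

## 2 Related Work

For two classes, exponential savings were established for the uniform distribution [3, 9] and then for log-concave distributions [5, 22]. The compression analysis of [21] covers halfspaces under Gaussian mixtures, with a power of $\log(1/\epsilon)$ that grows with $d$. For halfspaces with a bias, [10] shows that a rare class defeats active learning unless the pool is exponentially large. This is one reason to consider homogeneous classifiers.

For several classes, [2, 6, 19] assume a regression model for the labels and give bounds in terms of the margins of that model. The bounds of [13] involve disagreement coefficients, and [4] assumes structure in an output code. These works do not give a bound of order $d\log(1/\epsilon)$ for all $K$-class linear targets.

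The closest geometric results allow synthesized queries. Dobkin, Edelsbrunner and Yap [11] show that probing a polytope costs as much as its vertices and facets together, and our lower bound uses their observation that every corner must be checked. Goldberg and Marmolejo-Cossío [12] learn convex partitions from membership queries when the dimension or the number of regions is constant. Our learner can only query sampled points, so each of its query regions must have substantial probability.

We also borrow two techniques. Learning from counterexamples by cutting planes is due to Maass and Turán [16]. Our corners are in the spirit of cap coverings [7] and use the Dikin matrix of interior-point methods. Inverse-gap weighting originates with Abe and Long [1].

## 3 Problem Definition

Let $K,d\ge2$ and $0<\epsilon\le1/2$. For $W=(w_1,\dots,w_K)\in\mathbb R^{Kd}$, let $h_W(x)=\arg\max_k\langle w_k,x\rangle$, with ties going to the smallest index.

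The *cell* $\mathcal C_j(W)=h_W^{-1}(j)$ is convex. Its *normals* $u_1,\dots,u_n$, where $n<K$, are the distinct vectors $(w_j-w_k)/\|w_j-w_k\|$ with $w_k\ne w_j$. A cell of positive volume equals $\{x:\langle u_l,x\rangle\ge0\ \forall l\}$ up to a null set.

**Assumption 3.1.** Instances are drawn independently from a log-concave distribution $\mu$ with mean zero and identity covariance. Labels are given by $h_{W^*}$ for an unknown $W^*$ with distinct rows.

Write $\mathcal C_j^*=\mathcal C_j(W^*)$. These cells may be tiny or empty. We call $\mu$ *symmetric* if $X$ and $-X$ have the same law. Examples are the Gaussian and the uniform distributions on a ball or a cube.

**Stream-based.** The learner sees instances one at a time and decides at once whether to query each label. Our algorithms work in this setting.

**Pool-based.** The learner may query any instance it has drawn. Our lower bound covers this setting with an unlimited pool.

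The learner *succeeds* if its output $h$ has $\mu(h\ne h_{W^*})\le\epsilon$. Let $\mathbf N_\mu(K,\epsilon)$ be the least label budget that gives success probability $9/10$ for every $W^*$. Running times count real arithmetic, with singular value decomposition and convex quadratic programming as polynomial-time primitives.

## 4 Proposed Algorithms

The algorithm keeps a hypothesis $W$ and a set of *seeded* classes. A seeded class has enough stored examples to force every consistent hypothesis to overlap it. All queries go through one routine: $\mathrm{Draw}(R)$ reads up to $m$ instances and queries the first one in $R$, if there is one.

**Exploitation Queries.** We split the neighborhood of a cell's boundary according to the nearest rival.

**Definition 4.1 (Bands).** For a cell with normals $u_1,\dots,u_n$, let $x_0$ maximize $\min_l\langle u_l,x\rangle$ over $\|x\|\le1/9$. If $n=0$ or the maximum is zero, the cell has no bands. Otherwise define the normalized gaps
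$$g_l(x)=\frac{\langle u_l,x\rangle}{\langle u_l,x_0\rangle},\qquad g=\min_l g_l .$$
For a width $\tau>0$, let
$$\mathcal B_{l,i}=\{x:\ g_l(x)=g(x),\ -i\tau\le g_l(x)<-(i-1)\tau\}.$$
The *bands* of the cell are the sets $\mathcal B_{l,0}$, just inside it, and $\mathcal B_{l,1}$, just outside it.

**Exploration Queries.** A hidden class can have a different thickness in each gap. We guess these thicknesses coarsely and weight each normal by the inverse of its guess. An integer $q\in[K]$ sets the resolution.

**Definition 4.2 (Corners).** For $0<\beta<1$, let
$$\Lambda=6K(3+\ln(1/\beta)),\qquad \theta=(\beta\Lambda^{-3K})^{1/q},\qquad \kappa=\theta^{11K^2/q}.$$
A cell with no normals has the single corner $\mathbb R^d$. Otherwise, do the following for every vector $\mathbf c$ of $n$ nonnegative integers with sum $|\mathbf c|\le q$.

1. Starting from $G_0=I$, set
$$\omega_l=(u_l^\top G_{l-1}^{-1}u_l)^{1/2},\qquad s_l=K\omega_l\theta^{c_l},\qquad G_l=G_{l-1}+u_lu_l^\top/s_l^2 .$$
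Let $A$ be the matrix with rows $u_l^\top/s_l$.
2. Take the least $i\ge0$ such that, with $\gamma=\theta^{5i}$, at most $q$ singular values of $A$ lie in $[\theta^5\gamma,\gamma)$. Call their right singular vectors *intermediate*. Let $E$ be the span of the right singular vectors with singular value at least $\theta^5\gamma$.
3. With vector inequalities read coordinatewise, set
$$\Pi=\{z\in E:\ Az\ge0,\ \mathbf 1^\top Az\le K\Lambda,\ |\langle e,z\rangle|\le\Lambda\text{ for all intermediate }e\},$$
$$S=\{z\in E:\ Az\ge\theta/4,\ \|Az\|\le\Lambda,\ \|z\|\le\Lambda\}.$$
Writing $x_E$ for the projection of $x$ onto $E$, each vertex $v$ of $\Pi$ gives a *corner*
$$R_v=\Big\{x:\ x_E\in\theta\gamma\Big(v+\frac{\theta}{2\Lambda}S\Big)\Big\}.$$

Step 2 is needed because a nearly degenerate cell can have vertices too far away to be sampled. It discards the directions responsible, at the cost of at most $2q$ extra facets.

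**Stream-based Algorithm.** Fix a large absolute integer $C_0$, and then a large absolute constant $C_1$. Set
$$\beta=\frac{\epsilon}{K^2},\quad p=\frac{\kappa}{48K},\quad \tau=\Big(\frac{p}{10Kd}\Big)^6,\quad \zeta=\tau^{C_1},\quad m=\lceil\zeta^{-1/4}\rceil,$$
$$J=\lceil C_0K^2d\ln(1/\zeta)\rceil,\qquad \pi=\frac1{4000K^2J},\qquad T=\frac{100(K+1)}{\pi}.$$

> **Algorithm 1.** Start with no stored examples and no seeded classes. Start Vaidya's cutting-plane method on the ball of radius $2K^2$ in $\mathbb R^{Kd}$. Run the following round at most $T$ times, and abort if no round returns.
>
> 1. While the current proposal $W$ gives a stored example $(x,y)$ a label $k\ne y$, supply the cut $\{W':\langle w'_y-w'_k,x\rangle>0\}$. Abort if the run needs more than $J$ cuts in total.
> 2. With probability $1-\pi$, **exploit**. Choose uniformly among the bands of the cells $\mathcal C_j(W)$ with $j$ seeded, if there are any. Call Draw on that band and store the result.
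> 3. Otherwise, **explore**. Go through the corners $R$ of all cells of $W$.
>    - Skip $R$ if it contains less than a $3\kappa/4$ fraction of $m$ fresh instances.
>    - Otherwise call $\mathrm{Draw}(R)$ $C_0K^2$ times.
>    - If an unseeded class receives at least a $1/(6K)$ fraction of these calls, mark it as seeded, store the results of $C_0K^3d$ further calls, and end the round.
>
>    If no class was seeded in this exploration, return $h_W$.

**Algorithm without Rare Classes.** Suppose every class has mass zero or at least a known $p_0$. **Algorithm 2** first labels and stores $\lceil C_0Kd\ln K\ln(2/p_0)/p_0\rceil$ instances and marks the classes it sees as seeded. It then runs Algorithm 1 with $p=\min\{p_0/2,\epsilon/K\}$ and $T=100/\pi$, and with Step 3 replaced by "return $h_W$".

## 5 Label Complexity Analysis

We first give the guarantee for arbitrary targets.

**Theorem 5.1 (All targets).** *Let $\mu$ be symmetric, let $q\in[K]$, and put $\mathcal L=(K/q)^2(K\ln K+\ln(1/\epsilon))$. Algorithm 1 succeeds with probability at least $9/10$ using*
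$$O\Big(K^4\,4^q\binom{K+q}{q}\,\Phi(K,d)+K^5d\,(\mathcal L+\ln d)\Big)$$
*labels. Its stream length and running time are $d^{O(1)}e^{O(\mathcal L)}$.*

For fixed $K$, this is a polynomial-time learner with $O(d\log(d/\epsilon))$ labels. The choice $q=1$ gives the entry in Table 1.

A larger $q$ shortens the stream. For any $\eta>0$, taking $q$ to be a small enough constant fraction of $K$ makes the first term $O_\eta((1+\eta)^K\Phi(K,d))$. The stream length is then $(K^Kd/\epsilon)^{O_\eta(1)}$, so the exponent of $1/\epsilon$ does not depend on $K$.

Next, we show that the term $\Phi$ is caused only by rare classes.

**Theorem 5.2 (No rare classes).** *Suppose every class has mass zero or at least $p_0$. Without any symmetry assumption, Algorithm 2 succeeds with probability at least $9/10$ using*
$$O\Big(\frac{Kd\ln K\ln(2/p_0)}{p_0}+K^4d\ln\frac{Kd}{p_0\epsilon}\Big)$$
*labels. Its stream length and running time are polynomial in $K,d,1/p_0,1/\epsilon$.*

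For arbitrary targets, both terms of Theorem 5.1 are needed.

**Theorem 5.3 (Lower bound).** *There is an absolute constant $C$ such that the following holds for every isotropic log-concave $\mu$ and every $\epsilon\le K^{-CK^3}$. A learner that succeeds with probability $9/10$ on all targets needs $\Omega(\Phi(K,d)+d\ln(1/\epsilon))$ labels, even if it may query arbitrary points and output an arbitrary classifier.*

Combining Theorem 5.3 with Theorem 5.1 at $q=1$ gives our main conclusion.

**Corollary 5.4.** *For symmetric $\mu$ and $\epsilon\le\min\{1/d,K^{-CK^3}\}$, in both the stream-based and pool-based settings,*
$$\Omega\Big(\Phi(K,d)+d\ln\frac1\epsilon\Big)\le\mathbf N_\mu(K,\epsilon)\le O\Big(K^5\Phi(K,d)+K^7d\ln\frac1\epsilon\Big).$$

For fixed $d$, $\Phi(K,d)$ has order $K^{\lfloor d/2\rfloor}$. For $d\ge K$, the sum $\sum_r\binom{K-r}{r}$ is the $(K+1)$-st Fibonacci number, so
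$$\varphi^{K-1}/K\le\Phi(K,d)\le\varphi^K,\qquad\varphi=(1+\sqrt5)/2 .$$
In particular, no learner has label complexity polynomial in $K$, $d$ and $\log(1/\epsilon)$, even for Gaussian data.

## 6 Conclusion

Gap-based queries give an exponential saving in labels for multiclass linear classifiers. Refining the boundaries of known classes costs $\mathrm{poly}(K)\,d\log(d/\epsilon)$ labels, and finding rare classes costs an additive $\mathrm{poly}(K)\,\Phi(K,d)$. We have not determined the exact polynomial factors in $K$, or the rate for larger $\epsilon$. Label noise, and rare classes under asymmetric distributions, also remain open.

## A Preliminaries

We use the following known results.

**(F1)** [18] Marginals of log-concave functions are log-concave. Hence, for a convex set $D\subset\mathbb R^{d+1}$, the function $s\mapsto\mu\{x:(x,s)\in D\}$ is log-concave.

**(F2)** [15, Section 5] For a unit vector $u$, the variable $\langle u,X\rangle$ has density at most $1$, and $\mathbb P(|\langle u,X\rangle|>t)\le e^{1-t}$.

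**(F3)** [15, Theorem 5.14] An isotropic log-concave density $f$ on $\mathbb R^k$ satisfies
$$f(z)\ge2^{-9k\|z\|}f(0)\ \text{ for }\|z\|\le\tfrac19,\qquad \sup f\le2^{2k+4}f(0),$$
and $2^{-7k}\le f(0)\le k(20k)^{k/2}\le(10k)^k$. If $f$ is even, log-concavity gives $\sup f=f(0)$.

**(F4)** [17, 23] A polytope of dimension at most $d$ with at most $N$ facets has at most $2\Phi(N,d)$ vertices. For $2\le 2r<n$, the convex hull of the points $(i,i^2,\dots,i^{2r})$, $i\in[n]$, is full-dimensional and simplicial, and has at least $\binom{n-r}{r}$ facets.

**(F5)** [20] Vaidya's method starts from a ball of radius $\rho_1$ in $\mathbb R^D$. It repeatedly proposes a point and receives an open halfspace excluding that point. If all these halfspaces contain a fixed ball of radius $\rho_0$ inside the initial ball, there are at most $O(D\ln(D\rho_1/\rho_0))$ of them. Each step takes polynomial time.

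**(F6)** Counting sign patterns of linear forms in $Kd$ variables shows that the sets $\{h_W\ne h_{W^*}\}$ have VC dimension $O(Kd\ln K)$. By [8], under any distribution, $O((Kd\ln K\ln(1/\eta)+\ln(1/\delta))/\eta)$ examples ensure with probability $1-\delta$ that every consistent $h_W$ has error at most $\eta\le1/2$.

We record two consequences. If $\mu(H)\ge\beta$, then (F2) with $t_0=1+\ln(1/\beta)$ gives
$$\mathbb E[|\langle u,X\rangle|\mid H]\le t_0+\beta^{-1}\int_{t_0}^\infty e^{1-t}dt=t_0+1.$$
Summing over an orthonormal basis of a subspace $V$ of dimension at most $K$,
$$\mathbb E[\|X_V\|\mid H]\le K(2+\ln(1/\beta)).\tag{A.1}$$
Also, Pascal's rule gives
$$\Phi(N+1,d)\le\Phi(N,d)+\Phi(N-1,d)\le2\Phi(N,d).\tag{A.2}$$

## B Analysis of Exploitation

**Lemma B.1 (Bands).** *Let $\mathcal C$ be a cell and $\mathcal C^*$ a convex set with $\mu(\mathcal C^*\cap\mathcal C)\ge p$ and $\mu(\mathcal C^*\setminus\mathcal C)\ge p$. For $\tau=(p/(10Kd))^6$, some band $\mathcal B$ of $\mathcal C$ has $\mu(\mathcal B)\ge\tau^2/2$ and $\mu(\mathcal C\triangle\mathcal C^*\mid\mathcal B)\ge1/5$.*

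*Proof.* The hypotheses imply that $\mathcal C$ has at least one normal.

*Step 1: the point $x_0$ has a margin.* By (F2), the points with $0\le\langle u_l,x\rangle\le p/(4K)$ for some $l$ have mass at most $p/4$. By Markov's inequality, so do the points with $\|x\|>2d/p$. Some point of $\mathcal C$ avoids both sets. Rescaling it gives
$$\alpha:=\min_l\langle u_l,x_0\rangle\ge p^2/(72Kd).$$

*Step 2: nearby layers have comparable mass.* For $0\le t\le1/(10d)$, let $P_t(x)=x_0+(x-x_0)/(1+t)$. Let $f$ be the density of $\mu$. By (F3), $f(x_0)\ge2^{-7d}\sup f$, so log-concavity gives $f(P_tx)\ge2^{-7dt}f(x)$. Hence, for every measurable $D$,
$$\mu(P_tD)\ge(1+t)^{-d}2^{-7dt}\mu(D)\ge\mu(D)/2.$$
The map $P_t$ divides every $1-g_l$ by $1+t$. So $P_\tau$ maps $\mathcal B_{l,1}$ into $\mathcal B_{l,0}$, and $P_{(i-1)\tau}$ maps $\mathcal B_{l,i}$ into $\mathcal B_{l,1}$. For $1\le i\le1/(10d\tau)$ we obtain
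$$\mu(\mathcal B_{l,1})\le2\mu(\mathcal B_{l,0}),\qquad\mu(\mathcal B_{l,i})\le2\mu(\mathcal B_{l,1}).\tag{B.1}$$

*Step 3: if the lemma fails, one layer contains very little of $\mathcal C^*$.* Suppose it fails. Let $\nu_{l,s}=\mu(\mathcal C^*\cap\mathcal B_{l,s})$. The set $\{g_l=g\}$ is convex, so $\nu_{l,s}$ is log-concave in $s$ by (F1).

Fix $i=\lceil2\log_2(1/\tau)\rceil$. Since $\tau\le40^{-6}$, we have $i\tau\le\tau^{2/3}\le1/(10d)$. There are two cases for each $l$.

- If $\mu(\mathcal B_{l,1})<\tau^2$, then $\nu_{l,i}\le2\tau^2$ by (B.1).
- Otherwise both bands of index $l$ have mass at least $\tau^2/2$, so both have conditional error below $1/5$. Then
$$\nu_{l,0}>\tfrac45\mu(\mathcal B_{l,0})\ge\tfrac25\mu(\mathcal B_{l,1})>2\nu_{l,1},$$
and log-concavity gives $\nu_{l,i}\le2^{-i}\le\tau^2$.

*Step 4: little of $\mathcal C^*$ lies beyond that layer.* Let $\Psi(s)=\mu(\mathcal C^*\cap\{g\ge-s\})$. It is log-concave because $g$ is concave, and $p\le\Psi\le1$ on $[0,\infty)$.

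Step 3 gives $\Psi(i\tau)-\Psi((i-1)\tau)\le2K\tau^2$. By concavity, $\ln\Psi$ has slope at most $2K\tau/p$ beyond $i\tau$. Since $\Psi\le1$, the same bound holds for $\Psi$.

By (F2), $\Psi(i\tau)-\Psi(0)\le Ki\tau$. By Chebyshev's inequality, $\mu(g<-\tau^{-1/2})\le K\tau/\alpha^2$. Adding the three ranges of $g$,
$$\mu(\mathcal C^*\setminus\mathcal C)\le K\tau^{2/3}+\frac{2K\sqrt\tau}{p}+\frac{K\tau}{\alpha^2}.$$
Each term is at most $p/10$, which contradicts the hypothesis. ∎

## C Analysis of Exploration

Throughout this section we use $\Lambda\ge18K$ and $\theta\le\Lambda^{-3}$.

**Lemma C.1 (Number of corners).** *The cells of any $W$ have at most $M:=2K4^q\binom{K+q}{q}\Phi(K,d)$ corners in total. In Definition 4.2, $\theta^5\gamma\ge\theta^{10K/q}$, and $\|z\|\le2K\Lambda/\gamma$ on $\Pi$.*

*Proof.* The matrix $A$ has fewer than $K$ nonzero singular values. So one of the first $\lceil K/q\rceil\le2K/q$ windows contains at most $q$ of them, which proves the bound on $\gamma$.

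For $z\in\Pi$ we have $\|Az\|\le\mathbf 1^\top Az\le K\Lambda$. Thus the component of $z$ along singular values at least $\gamma$ has norm at most $K\Lambda/\gamma$. Its intermediate component has norm at most $\sqrt q\Lambda$. This proves the norm bound.

Hence $\Pi$ is a polytope with at most $K+2q$ facets. By (F4) and (A.2), it has at most $2\cdot4^q\Phi(K,d)$ vertices. There are $K$ cells, and each has at most $\binom{K+q}{q}$ vectors $\mathbf c$. ∎

**Lemma C.2 (Corners).** *Let $\mu$ be symmetric, let $\mathcal C$ be a cell, and suppose $H=\mathcal C\cap\{x:\langle b,x\rangle>0\}$ has $\mu(H)\ge\beta$. Then some corner $R$ of $\mathcal C$ has $\mu(R)\ge\kappa$ and $\mu(H\mid R)\ge2/5$.*

*Proof.* If $\mathcal C$ has no normals, then $R=\mathbb R^d$ works by symmetry. Otherwise let $V$ be the span of its normals, and put
$$\bar x=\mathbb E[X_V\mid H],\qquad t_l=\langle u_l,\bar x\rangle>0.$$

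*Step 1: one of the guesses is good.* Run the recursion of Definition 4.2 with the following choices. Let $c_l$ be the largest integer $c\ge0$ with $K\omega_l\theta^c\ge t_l$, and let $c_l=0$ if there is none. In both cases $t_l/s_l>\theta$, so
$$A\bar x\ge\theta.\tag{C.1}$$
We show that $|\mathbf c|\le q$.

Let $a_l=\mathbb E[\|X_V\|_{G_l}\mid H]$, where $\|x\|_G^2=x^\top Gx$. Since $\langle u_l,X\rangle\ge0$ on $H$, we have $a_l\le a_{l-1}+t_l/s_l$. Either $t_l/s_l\le1$, or $s_l=K\omega_l$. In the second case, Cauchy–Schwarz and Jensen give $t_l\le\omega_l\|\bar x\|_{G_{l-1}}\le\omega_la_{l-1}$. Thus $a_l\le(1+1/K)a_{l-1}+1$. By (A.1),
$$\|\bar x\|_{G_n}\le a_n\le e(a_0+K)\le\Lambda/2.\tag{C.2}$$

Let $\mathcal E=\{x\in V:\|x\|^2+\|Ax\|^2\le\Lambda^2\}$, the $G_n$-ball of radius $\Lambda$ in $V$. Markov's inequality gives
$$\mathbb P(X_V\in\mathcal E)\ge\beta/2.\tag{C.3}$$
On the other hand, $\mathrm{vol}(\mathcal E)\le(2\Lambda)^n(\det G_n)^{-1/2}$, and
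$$\det G_n=\prod_l(1+\omega_l^2/s_l^2)\ge K^{-2n}\theta^{-2|\mathbf c|}.$$
The density of $X_V$ is at most $(10K)^n$ by (F3). Therefore
$$\beta/2\le(20K^2\Lambda)^n\theta^{|\mathbf c|}\le\Lambda^{3n}\theta^{|\mathbf c|}.$$
As $n<K$, this gives $\theta^{|\mathbf c|}\ge\beta\Lambda^{-3K}=\theta^q$, as required.

Fix this $\mathbf c$ and its $\gamma,E,\Pi,S$. The first row of $A$ has norm at least $1/K$, so $k:=\dim E$ satisfies $1\le k<K$. Let $f$ be the even density of $X_E$, and let $\bar z=\bar x_E$.

Since $E$ is spanned by singular vectors, every $x$ satisfies
$$\|Ax_E\|\le\|Ax\|,\qquad\|A(x-x_E)\|\le\theta^5\gamma\|x_V\|.\tag{C.4}$$
Together with (C.1) and (C.2), this gives
$$A\bar z\ge\theta/2,\qquad\|A\bar z\|\le\Lambda/2,\qquad\|\bar z\|\le\Lambda/2.\tag{C.5}$$

*Step 2: every corner of this guess has mass at least $\kappa$.* By (C.4) and (C.5), $S$ contains $\bar z+\frac{\theta}{4\Lambda}\mathcal E_E$, where $\mathcal E_E$ is the projection of $\mathcal E$ onto $E$. By (C.3), $f(0)\,\mathrm{vol}(\mathcal E_E)\ge\beta/2$.

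For $x\in R_v$, Lemma C.1 gives $\|x_E\|\le3K\Lambda\theta\le1/(108K)$. So by (F3),
$$f(x_E)\ge0.9f(0)\quad\text{on }R_v.\tag{C.6}$$
Using $\beta\ge\theta^q\ge\theta^{K^2/q}$ and Lemma C.1, we obtain
$$\mu(R_v)\ge0.9\Big(\frac{\theta^3\gamma}{8\Lambda^2}\Big)^k\frac\beta2\ge(\theta^5\gamma)^K\beta\ge\kappa.$$

*Step 3: these corners lie mostly inside $\mathcal C$.* For $x\in R_v$ we have $Ax_E\ge\theta^3\gamma/(8\Lambda)$. By (C.4), $Ax\ge0$ unless $\|x_V\|>1/(8\Lambda\theta^2)$. By (A.1) and Step 2,
$$\mathbb E[\|X_V\|\mid R_v]\le K(2+\ln(1/\kappa))\le12K^3\ln(1/\theta)\le12K^3\theta^{-1/2}.$$
Markov's inequality now gives
$$\mu(\mathcal C^c\mid R_v)\le96K^3\Lambda\theta^{3/2}\le96K^3/\Lambda^3<0.02.\tag{C.7}$$

*Step 4: one of them is favorable for $b$.* Let $\psi(t)=1/(1+e^{-t})$, let $f_\mu$ be the even density of $\mu$, and fix $\sigma>0$. For $z\in E$ define
$$F(z)=\int_{E^\perp}f_\mu(z+y)\,\psi(\langle b,z+y\rangle/\sigma)\,dy.$$
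This function is log-concave by (F1) and positive near $0$. By symmetry, $F(z)+F(-z)=f(z)$. A supergradient of $\ln F$ at $0$ therefore gives a linear form $\ell$ on $E$ with
$$F(z)\le\tfrac12f(0)e^{\ell(z)}\quad\text{for all }z.\tag{C.8}$$

We first bound $\ell(\bar z)$ from below. By (C.8), $F\le f$ and log-concavity,
$$F(z)e^{-\ell(z)/2}\le\sqrt{f(z)f(0)}\le f(z/2).$$
Also $\mathbf 1_H(x)\le2\psi(\langle b,x\rangle/\sigma)$. Jensen's inequality then gives
$$e^{-\ell(\bar z)/2}\le\mathbb E[e^{-\ell(X_E)/2}\mid H]\le\frac2\beta\int_Ef(z/2)\,dz\le\frac{2^K}\beta .$$
Hence $\ell(\bar z)\ge-\Lambda$.

Let $v$ be a vertex of $\Pi$ maximizing $\ell$. For every $z\in S$, (C.5) shows that $\bar z-\frac\theta{2\Lambda}z\in\Pi$. Therefore
$$\ell\Big(v+\frac\theta{2\Lambda}z\Big)\ge\ell(\bar z)\ge-\Lambda.$$
So $\ell(x_E)\ge-\theta\gamma\Lambda\ge-0.01$ on $R_v$. By (C.6) and (C.8),
$$\mathbb E[\psi(-\langle b,X\rangle/\sigma)\mid R_v]\le\sup_{x\in R_v}\frac{F(-x_E)}{f(x_E)}\le\frac{e^{0.01}}{1.8}<0.57.$$

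The polytope $\Pi$ does not depend on $\sigma$, so one vertex $v$ works along a sequence $\sigma\to0$. Dominated convergence gives $\mu(\langle b,x\rangle\le0\mid R_v)\le0.57$. With (C.7), we get $\mu(H\mid R_v)\ge0.41$. ∎

## D Proof of Theorem 5.1 and Theorem 5.2

### D.1 Main Lemmas

The distances between the rows of $W^*$ can differ by arbitrary factors. The next lemma shows that this does not slow the cutting-plane method.

Let $u^*_{ij}=(w_i^*-w_j^*)/\|w_i^*-w_j^*\|$. Call $x$ *clear* if $|\langle u^*_{ij},x\rangle|>\zeta\|x\|$ for all $i\ne j$.

**Lemma D.1 (Number of cuts).** *If every stored instance is clear, at most $J$ cuts are needed.*

*Proof.* Put $\lambda=\zeta/(2K)$. Take a Euclidean minimum spanning tree of the rows of $W^*$, with edge lengths $L_1\ge\dots\ge L_{K-1}>0$. Define
$$L'_1=1,\qquad L'_{a+1}=L'_a\max\{L_{a+1}/L_a,\lambda\}.$$
Rebuild the tree with the same edge directions and these new lengths, placing one vertex at the origin. Call its vertices $W'$. Then $\|W'\|\le K^{3/2}$, and $L'_a\ge\lambda^{K-2}$ for every $a$.

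Fix $i\ne j$, and let $a$ be the smallest edge index on the tree path between them. Minimality of the tree gives $L_a\le\|w_i^*-w_j^*\|$. For $a'\ge a$, the ratios $L'_{a'}/L'_a$ and $L_{a'}/L_a$ are either equal or both in $(0,\lambda]$. Summing along the path, every $W$ within distance $\lambda^K$ of $W'$ satisfies
$$\Big\|\frac{w_i-w_j}{L'_a}-\frac{w^*_i-w^*_j}{L_a}\Big\|\le(K+2)\lambda\le\zeta .$$
The second vector has norm at least $1$. So $\langle w_i-w_j,x\rangle$ and $\langle w_i^*-w_j^*,x\rangle$ have the same strict sign at every clear $x$.

This ball of radius $\lambda^K$ therefore lies in every cut. By (F5) and $1/\zeta\ge Kd$, the number of cuts is $O(K^2d\ln(1/\zeta))$. ∎

Call a round *leaky* if, after Step 1, some seeded class $j$ has both $\mu(\mathcal C_j^*\cap\mathcal C_j(W))\ge p$ and $\mu(\mathcal C_j^*\setminus\mathcal C_j(W))\ge p$.

**Lemma D.2.** *With probability at least $0.99$, Step 3 is never entered in a leaky round.*

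*Proof.* There are at most $2K^2$ bands. In a leaky round, Lemma B.1 supplies one on which $h_W$ has conditional error at least $1/5$. Draw fails on it with probability at most $e^{-m\tau^2/2}\le1/4$. So the round stores a misclassified example with conditional probability at least $1/(20K^2)$.

Each such example forces a cut in the next round, so a run stores at most $J+1$ of them. The expected number of leaky rounds is therefore at most $20K^2(J+1)$. Each enters Step 3 with probability $\pi$, and $20K^2(J+1)\pi\le0.01$. ∎

### D.2 Label Complexity

*Proof of Theorem 5.1.* Every exploration either seeds a new class or ends the run, so there are at most $K+1$ of them. The number of labels is thus at most
$$T+(K+1)MC_0K^2+C_0K^4d=O\big(K^5d\ln(Kd/p)+K^3M\big).$$
The inequality $K\ln x\le K\ln K+x$ gives $K\ln\Lambda=O(K\ln K+\ln(1/\epsilon))$. Hence $\ln(1/p)=O(\mathcal L)$, which proves the label bound.

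Since $M\le2^{O(K)}$ and $M\le1/\kappa$, there are $O(\tau^{-1}\ln(1/\zeta))$ calls to Draw and mass estimates. Each reads at most $m$ instances. The vertices of each $\Pi$ can be enumerated in time $2^{O(K)}d^{O(1)}$. This proves the bounds on stream length and time.

It remains to prove success. For large $C_0$ and then large $C_1$, each of the following holds with probability at least $0.99$.

1. *Every instance read is clear.* An instance that is not clear has $\|x\|>\zeta^{-1/2}$ or some $|\langle u^*_{ij},x\rangle|\le\sqrt\zeta$. This has probability at most $(d+K^2)\sqrt\zeta$, and only $O(\tau^{-1}\zeta^{-1/4}\ln(1/\zeta))$ instances are read.
2. *Every mass estimate is within $\kappa/4$, and Draw never fails on a set of mass at least $\tau^2/2$.* Since $\kappa\ge\tau$, each failure has probability at most $2e^{-m\tau^2/8}$.
3. *In each frequency test whose draws all succeed, classes of conditional mass at least $1/(3K)$ reach the threshold, and those below $1/(12K)$ do not.* Each failure has probability $e^{-\Omega(C_0K)}$ by Chernoff's bound, and there are $2^{O(K)}$ tests.
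4. *After a class is seeded by successful draws from $R$, every consistent $h_W$ has error at most $1/(24K)$ under $\mu(\cdot\mid R)$.* This is (F6), applied at most $K$ times.
5. *Step 3 is never entered in a leaky round.* This is Lemma D.2.
6. *At least $K+1$ of the first $T$ coins call for exploration.* This is Markov's inequality for the waiting time.

Assume all six. By item 1, Lemma D.1 and item 6, the algorithm returns some $h_W$.

By items 2–4, every seeded class $j$ has
$$\mu(\mathcal C^*_j\cap\mathcal C_j(W))\ge\frac\kappa2\Big(\frac1{12K}-\frac1{24K}\Big)=p.$$
The last round is not leaky. So the misclassified points whose true class is seeded have total mass at most $Kp=\kappa/48$.

Suppose $h_W$ has error above $\epsilon$. Then $\mu(\mathcal C_i(W)\cap\mathcal C_j^*)\ge\beta$ for some $i\ne j$. Apply Lemma C.2 to $\mathcal C_i(W)$ with $b=w_j^*-w_i^*$. Every point of the resulting set $H$ is misclassified. Hence some corner $R$ has mass at least $\kappa$ and conditional error at least $2/5$.

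Seeded classes contribute at most $1/48$ to that conditional error. So some unseeded class has conditional mass at least $1/(3K)$ in $R$. By items 2 and 3, the last round would have seeded a class, which is a contradiction. ∎

*Proof of Theorem 5.2.* By (F6) and a union bound, the following holds with probability at least $0.98$. The initial sample contains every class of positive mass, and every hypothesis consistent with it has error at most $p_0/2$. Each such class then has overlap at least $p_0/2\ge p$ in every round.

As above, with probability at least $0.97$ all instances are clear, and the algorithm returns within $T$ rounds in a round that is not leaky. The error is then at most $Kp\le\epsilon$.

After the initial sample, it uses at most $T=O(K^4d\ln(Kd/p))$ labels and $mT$ instances. ∎

## E Analysis for the Lower Bound

*Proof of Theorem 5.3.* Let $N$ be the label budget.

*The term $d\ln(1/\epsilon)$.* This is the standard counting argument [5, 14]. Under $\mu$, the disagreement of two homogeneous halfspaces is at least a constant times their angle [5]. So there are $(c/\epsilon)^{d-1}$ halfspaces with pairwise disagreement above $2\epsilon$, for an absolute $c>0$.

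Each is a $K$-class target: put $w_2=-w_1$ and place the other rows strictly between them. Once the learner's randomness and unlabeled data are fixed, it has at most $2^N$ possible outputs on these targets. Each output succeeds for at most one of them. Hence $2^N\ge0.9(c/\epsilon)^{d-1}$.

*The term $\Phi(K,d)$.* Let $n=K-1$. By (A.2), it suffices to prove $N\ge0.9\,\Phi(n,d)-1$ when $\Phi(n,d)\ge2$. Choose $r$ attaining this maximum and let $k=2r$. Then $2\le k<n$ and $k\le d$.

Put $w_i=(i,i^2,\dots,i^k)\in\mathbb R^k\subseteq\mathbb R^d$ for $i\in[n]$, and let $P$ be their convex hull. By (F4), $P$ has at least $\Phi(n,d)$ facets.

Let $\lambda=1/(2K^{K^2+1})$. For a facet $Q$ with centroid $z_Q$ and outer unit normal $v_Q\in\mathbb R^k$, set $w_Q=z_Q+\lambda v_Q$. Let $h_Q$ be the classifier with rows $w_1,\dots,w_n,w_Q$, and let $h_0$ use only $w_1,\dots,w_n$. They differ exactly on
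$$H_Q=\{x:\langle w_Q,x\rangle>\max_{i\le n}\langle w_i,x\rangle\}.$$

These sets are pairwise disjoint. Indeed, for $Q\ne Q'$ the point $(z_Q+z_{Q'})/2$ is interior to $P$ and has coordinates in $\frac1{2k}\mathbb Z$. By Cramer's rule, each facet has an integer equation whose normal has length at most $k!\,K^{k(k-1)}\le K^{K^2}$. So this point is at distance at least $\lambda$ from every facet hyperplane. It follows that $(w_Q+w_{Q'})/2\in P$, which rules out any $x\in H_Q\cap H_{Q'}$.

Each set also has substantial mass. At $x=v_Q/18$, the row $w_Q$ wins by $\lambda/18$. Moreover $\|w_Q-w_i\|\le K^K$ for all $i$. So $H_Q$ contains every $x$ whose projection onto $\mathbb R^k$ is at distance less than $\lambda/(18K^K)$ from $v_Q/18$. By (F3), the marginal density on that ball is at least $2^{-8k}$. Thus $\mu(H_Q)>K^{-CK^3}\ge\epsilon$ for a large absolute $C$.

Distinct targets $h_Q$ therefore disagree on mass above $2\epsilon$. Fix the learner's randomness and unlabeled data, and answer its queries according to $h_0$. The queries meet at most $N$ of the sets $H_Q$. For all other $Q$, the run on $h_Q$ is identical, and its common output succeeds for at most one of them.

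Averaging over a uniformly random facet gives $9/10\le(N+1)/\Phi(n,d)$. Taking the larger of the two lower bounds proves the theorem. ∎
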